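# A capacity theorem for uniform generalization of parametrized quantum circuits on i.i.d. features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The way classical data is encoded into a parametrized quantum circuit (PQC) limits how much the circuit can overfit, whatever its trainable gates are. For data re-uploading circuits, the known bounds of this kind count Fourier frequencies. We determine the exact exponent of this limit for data with $d$ independent, identically distributed features, each encoded by the same fixed sequence of finite-dimensional, possibly noisy gates. With unrestricted trainable gates and ancillas, uniform generalization has a sharp threshold at $e^{dC+o(d)}$ training examples. Here $C$ is the largest Holevo information that a circuit can acquire about one feature. Below the threshold, random labels can be fitted almost perfectly. Above it, the Rademacher complexity is exponentially small in $d$. The proof rests on two-sided finite-size bounds that hold for every data distribution and every finite-dimensional encoding. For unitary encodings we also prove a bound on each individual data set, with an optimal upper estimate: if the best circuit identifies a random point of the data set with probability $p\le 1/2$, then the empirical Rademacher complexity lies between $p$ and $2\sqrt{p(1-p)}$.

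## 1 Introduction

A PQC used for learning from classical data has two kinds of gates. Encoding gates depend on the input, and trainable gates are chosen by the learner. In data re-uploading models the two kinds alternate [2], and the encoding gates determine which frequencies can occur in the output [3]. Caro, Gil-Fuster, Meyer, Eisert and Sweke [1] turned this into a statistical guarantee. For an integer frequency set $\Omega$, about $|\Omega|$ examples suffice for generalization, however large the trainable part is.

This leaves open how many examples an encoding actually calls for. The frequency count ignores the data distribution and the noise in the gates. For a single Pauli rotation per feature it equals $3^d$, even if the features barely vary or the rotations are almost completely dephased.

In this work we show that the answer is a capacity in the sense of Shannon theory. Suppose that the $d$ features are i.i.d., that each is encoded by the same $r$ finite-dimensional channels, and that the trainable part is unrestricted. Let $C$ be the maximal Holevo information between one feature and the output of a circuit that uses the $r$ gates of that feature. We prove that the Rademacher complexity $\mathcal R_m$ on $m$ examples satisfies, as $d\to\infty$,

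$$
\mathcal R_m\to1\ \text{ if } m\le e^{d(C-\varepsilon)},\qquad \mathcal R_m\le e^{-\Omega(d)}\ \text{ if } m\ge e^{d(C+\varepsilon)},
$$

for every fixed $\varepsilon>0$ (Theorem 15). Entangling the features, interleaving their uploads and adapting every intermediate gate to the training set do not move the threshold. For angle encoding of Gaussian features with standard deviation $0.3$, the exponent is $C\approx0.106$, whereas frequency counting gives $\ln 3\approx1.099$.

There are two obstacles. First, the trained circuit depends on the sample, and the family of circuits is too large for a union bound. We show that one linear filter approximates all circuits at once, and we transfer this approximation from the distribution to the sample one encoding gate at a time. This works for arbitrary distributions (Theorem 5). Second, a circuit that interleaves the features does not output a product state, so ordinary typicality is unavailable. We replace it by a contour integral combined with a product rule for quantum strategies.

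The mechanism behind the threshold is that a circuit overfits when it can tell the training inputs apart. For unitary encodings we make this precise on every data set, with no dependence on the number or size of the gates (Theorem 9).

### 1.1 Structure of this work

Section 2 formulates the questions, Section 3 defines the models, and Section 4 reviews related results. Section 5 proves the bounds for arbitrary data. Section 6 proves the capacity theorem and evaluates it for common encodings. Sections 7 and 8 discuss and summarize the results. The known results that we use are stated in Appendix A.

## 2 Motivation: Generalization bounds and overfitting thresholds

Let $\mathcal F$ be a class of functions $\mathcal X\to[-1,1]$, and let $P$ be a distribution on $\mathcal X$. For $S=(x_1,\dots,x_m)$ and independent uniform signs $\sigma_i$, define

$$
\hat{\mathcal R}_S=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(x_i),\qquad \mathcal R_m=\mathbb E_{S\sim P^m}\hat{\mathcal R}_S .
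$$

Consider a loss with values in $[0,1]$ that is $L$-Lipschitz in the prediction, and any distribution of labeled examples with input marginal $P$. With probability at least $1-\delta$, the risk $R$ and the empirical risk $\hat R_S$ satisfy

$$
\sup_{f\in\mathcal F}\big(R(f)-\hat R_S(f)\big)\le 2L\,\mathcal R_m+\sqrt{\frac{\ln(1/\delta)}{2m}} \tag{1}
$$

[4, Theorem 3.3 and Lemma 5.7]. Conversely, take independent uniform labels $y\in\{\pm1\}$ and the loss $(1-yf(x))/2$. Then

$$
R(f)=\tfrac12\ \text{ for all } f,\qquad \mathbb E\inf_{f\in\mathcal F}\hat R_S(f)=\tfrac12(1-\mathcal R_m). \tag{2}
$$

Thus a uniform generalization guarantee for all labelings exists exactly when $\mathcal R_m$ is small. Structural risk minimization, proposed in Ref. [1] for choosing an encoding, uses such a guarantee as a penalty. A loose penalty can reject encodings that are in fact safe. We therefore ask:

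*(a) Which property of an encoding and a data distribution decides whether all PQCs with that encoding generalize?*

*(b) Can the resulting sample size be computed for high-dimensional data?*

## 3 Model classes defined by an encoding strategy

An *encoding strategy* is a list $\mathcal D=(\mathcal S_1,\dots,\mathcal S_N)$, where each $\mathcal S_t(x)$ is a quantum channel on $\mathbb C^q$, $q\ge2$, that depends measurably on $x$. A *circuit* consists of a finite-dimensional ancilla $\mathcal A$, a unit vector $\psi_0\in\mathcal H=\mathbb C^q\otimes\mathcal A$, and unitaries $W_1,\dots,W_N$ on $\mathcal H$. It applies $W_1,\mathcal S_1(x),\dots,W_N,\mathcal S_N(x)$ in this order and outputs a state $\rho(x)$. We write $\bar\rho=\mathbb E_x\rho(x)$. Our model class is

$$
\mathcal F_{\mathcal D}=\{x\mapsto \operatorname{Tr}M\rho(x)\ :\ \text{any circuit},\ M=M^\dagger,\ \|M\|\le1\}.
$$

Swaps let the encoding gates act on any wires, and data-independent channels can be dilated into $\mathcal A$. Hence $\mathcal F_{\mathcal D}$ contains every architecture with this encoding and a normalized observable. The models of Ref. [1] have gates $e^{-ix^{(j)}H}$. All Rademacher complexities below refer to $\mathcal F_{\mathcal D}$. We omit identity tensor factors, and we take inverses, powers and logarithms on supports.

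Fix measurable Stinespring isometries $V_t(x):\mathbb C^q\to\mathbb C^q\otimes\mathbb C^{q^2}$, and let $\mathcal E_t=(\mathbb C^{q^2})^{\otimes t}$. The purified state after $t$ encoding gates is

$$
\psi_t(x)=V_t(x)W_t\psi_{t-1}(x)\in\mathcal H\otimes\mathcal E_t .
$$

Let $\mathcal K_t=(\mathbb C^q\otimes\mathbb C^q)^{\otimes t}$. The circuit defines a linear map $T_t:\mathcal K_t\to\mathcal H$ by

$$
T_t(\operatorname{vec}A_1\otimes\dots\otimes\operatorname{vec}A_t)=A_tW_t\cdots A_1W_1\psi_0
$$

for $q\times q$ matrices $A_s$. Then $\psi_t(x)=T_tc_t(x)$, where $c_t(x)=\bigotimes_{s\le t}\operatorname{vec}V_s(x)\in\mathcal K_t\otimes\mathcal E_t$ does not depend on the circuit.

Let $\mathcal V_t\subset L^2(P;\mathcal E_t)$ be the span of the $q^{2t}$ components of $c_t$. The whole function $x\mapsto\psi_t(x)$ is then a unit vector $\Psi_t\in\mathcal H\otimes\mathcal V_t$. Choosing representatives for a basis of $\mathcal V_t$ gives evaluation maps $J_x:\mathcal V_t\to\mathcal E_t$ with

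$$
\mathbb E_xJ_x^\dagger J_x=I,\qquad \psi_t(x)=J_x\Psi_t .
$$

The second identity holds for all circuits outside a single null set, which we discard.

The marginal of $\Psi_t$ on $\mathcal H$ is the average state of the circuit at time $t$. Let $\mathcal G_t$ be the set of marginals $G=\operatorname{Tr}_{\mathcal H}\Psi_t\Psi_t^\dagger$ over all circuits. This set is convex. Indeed, given two circuits, take the ancilla $\mathcal A\oplus\mathcal A'$, the gates $W_t\oplus W_t'$ and the initial vector $\sqrt a\,\psi_0\oplus\sqrt{1-a}\,\psi_0'$. This *direct sum* has marginal $aG+(1-a)G'$.

**Definition 1 (Information tail and identification probability).** For $D\ge1$, the *information tail* is

$$
h(D)=\sup_{\text{circuits}}\mathbb E_x\operatorname{Tr}\big(\rho(x)-D\bar\rho\big)_+ .
$$

The *identification probability* of a data set $S$ is

$$
p(S)=\sup_{\text{circuits}}\ \max_{\text{POVMs }(\Pi_i)}\ \frac1m\sum_{i=1}^m\operatorname{Tr}\Pi_i\rho(x_i).
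$$

Here $\operatorname{Tr}A_+=\max_{0\preceq\Pi\preceq I}\operatorname{Tr}\Pi A$. This quantity is convex and monotone in $A$, and it does not increase under partial traces. Informally, $h(D)$ is the probability that the output carries more than $\ln D$ nats about $x$. Its definition involves no training set.

## 4 Prior and related work

### 4.1 Bounds that depend on the trainable part

Generalization can be bounded through the number of trainable gates [5], through PAC-Bayesian estimates for the learned parameters [6], or through margins [7]. Such bounds are complementary to ours, which allow an arbitrary trainable part. Ref. [8] shows that quantum models can fit random labels on small data sets. Our results locate the sample size at which the encoding alone prevents this.

### 4.2 Bounds that depend on the encoding

Ref. [1] proves the bound $\tilde O(\sqrt{|\Omega|/m})$ for integer spectra. Later bounds for re-uploading models of this kind also count frequencies [9, 10]. For a fixed feature map followed by a trainable measurement, Banchi, Pereira and Pirandola [11] prove a bound $O(\sqrt{\mathcal B/m})$ with $\mathcal B=(\operatorname{Tr}\sqrt{\mathbb E\rho(x)^2})^2$. This is the closest earlier link between generalization and mutual information.

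For a fixed product feature map, the threshold at the Holevo information follows from quantum soft covering [12, 13] and the Holevo–Schumacher–Westmoreland theorem [14, 15]. Our lower bounds use those coding arguments. The new content lies in the upper bounds, where the entire circuit may depend on the sample.

Adaptive probing of channels also occurs in quantum reading [16, 17]. There the codebook is designed, whereas here it is drawn from $P$. Finally, Ambainis, Bačkurs, Smotrovs and de Wolf [18] show that a random function on the Boolean cube needs as many quantum queries as recovering the input, up to lower-order terms. Theorem 9 gives such a comparison for every data set and every unitary encoding, with the same number of gates on both sides.

## 5 Generalization bounds for arbitrary data

We give two approaches. The first covers noisy encodings and leads to the capacity theorem. The second needs unitary encodings and applies to each data set separately.

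### 5.1 Generalization bounds via the information tail

We begin with the lower bound, which uses the random coding argument of Ref. [15].

**Lemma 2 (Identification implies overfitting).** For every $S$ we have $\hat{\mathcal R}_S\ge p(S)$. Moreover, $\mathbb E_S\,p(S)\ge h(m)$.

*Proof.* Given a circuit and a POVM, choose $M=\sum_j\sigma_j\Pi_j$. Averaging over $\sigma$ removes the terms $i\ne j$ and gives the first claim.

For the second, fix a circuit and use the pretty good measurement. By Lemma 19, it recognizes $x_i$ with probability at least $\operatorname{Tr}(\rho(x_i)-\sum_{j\ne i}\rho(x_j))_+$. By Jensen's inequality in the points $x_j$, $j\neq i$, the expectation is at least $\mathbb E_x\operatorname{Tr}(\rho(x)-(m-1)\bar\rho)_+$. Replace $m-1$ by $m$ and take the supremum over circuits. ∎

For the upper bound, we replace the evaluation maps $J_x$ by maps of small norm. The single-circuit step is a purified form of a standard smoothing argument (compare Ref. [19]).

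**Lemma 3 (One filter for all circuits).** Let $D\ge1$ and $1\le t\le N$. There are measurable maps $B_t(x):\mathcal V_t\to\mathcal E_t$ with $\|B_t(x)\|^2\le D$ such that every circuit satisfies

$$
\mathbb E_x\|\psi_t(x)-B_t(x)\Psi_t\|^2\le h(D).
$$

*Proof.* First fix a circuit. Let $\rho_t(x)$ be its state at time $t$, and put $\Delta_x=(\rho_t(x)-D\bar\rho_t)_+$. Another circuit can store this state and apply the remaining encoding gates to a fresh system. Monotonicity under partial traces therefore gives $\mathbb E\operatorname{Tr}\Delta_x\le h(D)$.

Write $\psi_t(x)$ and $\Psi_t$ as matrices $A_x$ and $Z$ with rows indexed by $\mathcal H$. Then $A_xA_x^\dagger=\rho_t(x)$ and $ZZ^\dagger=\bar\rho_t$, and $B\Psi_t$ corresponds to $ZB^{\mathsf T}$. Since $\Sigma_x=DZZ^\dagger+\Delta_x\succeq A_xA_x^\dagger$, we have

$$
A_x=Z\big(DZ^\dagger\Sigma_x^{-1}A_x\big)+\Delta_x\Sigma_x^{-1}A_x .
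$$

The matrices $\Sigma_x^{-1/2}A_x$, $\sqrt D\,Z^\dagger\Sigma_x^{-1/2}$ and $\Delta_x^{1/2}\Sigma_x^{-1/2}$ are contractions. So the factor in parentheses has norm at most $\sqrt D$, and the last term has squared Frobenius norm at most $\operatorname{Tr}\Delta_x$. This gives a suitable filter for the fixed circuit.

In general, the error of a filter $B$ on a circuit with marginal $G\in\mathcal G_t$ is

$$
\mathbb E_x\operatorname{Tr}\big[(J_x-B(x))\,G\,(J_x-B(x))^\dagger\big].
$$

This is affine in $G$, and it is convex and $L^2$-continuous in $B$, hence weakly lower semicontinuous. The filters with $\|B(x)\|^2\le D$ form a convex, weakly compact subset of a Hilbert space. As $\mathcal G_t$ is convex, the minimax theorem (Lemma 20) gives one filter for all $G$. ∎

Put $\varphi_0=\psi_0$, $B_0=1$ and $\varphi_t(x)=B_t(x)\Psi_t$. Write $\|g\|_S^2=\frac1m\sum_i\|g(x_i)\|^2$ and $\nu=4N\ln q$. A trained circuit might concentrate the error $\psi_N-\varphi_N$ on the sample. The next lemma limits this.

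**Lemma 4 (From the distribution to the sample).**

$$
\mathbb E_S\sup_{\text{circuits}}\|\psi_N-\varphi_N\|_S^2\le\alpha^2,\qquad \alpha:=N\sqrt{7h(D)+4D\nu/m}.
$$

*Proof.* Define the one-step defect $\xi_t(x)=V_t(x)W_t\varphi_{t-1}(x)-\varphi_t(x)$. Then

$$
\psi_t-\varphi_t=V_tW_t(\psi_{t-1}-\varphi_{t-1})+\xi_t .
$$

Since $V_t(x)W_t$ is an isometry, this identity and Lemma 3 give

$$
\|\psi_N-\varphi_N\|_S\le\sum_{t=1}^N\|\xi_t\|_S,\qquad \mathbb E_x\|\xi_t(x)\|^2\le4h(D). \tag{3}
$$

The operators $W_t$ and $B_{t-1}(x)$ act on different tensor factors. Hence $\xi_t(x)=(K_t(x)\otimes I_{\mathcal A})u_t$, where $u_t=W_t\Psi_{t-1}\oplus\Psi_t$ and

$$
K_t(x)(v\oplus w)=\big(V_t(x)\otimes B_{t-1}(x)\big)v-\big(I_q\otimes B_t(x)\big)w .
$$

The circuit enters only through $u_t$, and $\|u_t\|^2=2$. The operator $X(x)=K_t(x)^\dagger K_t(x)$ does not depend on the circuit and satisfies $0\preceq X(x)\preceq2D\,I$. It acts on $\mathbb C^q\otimes(\mathcal V_{t-1}\oplus\mathcal V_t)$, whose dimension is at most $2q^{2N+1}\le e^\nu$.

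Let $\zeta$ be the largest eigenvalue of $\sum_iX(x_i)-(e-1)m\,\mathbb EX$. Lemma 17(a) gives $\mathbb E\zeta\le2D\nu$. For every circuit, (3) gives

$$
\|\xi_t\|_S^2\le4(e-1)h(D)+2\zeta/m .
$$

Thus $\mathbb E\sup\|\xi_t\|_S^2\le7h(D)+4D\nu/m$. Sum over $t$ using (3) and Minkowski's inequality. ∎

**Theorem 5 (Two-sided bound for every encoding and distribution).** For every strategy of $N$ channels on $\mathbb C^q$, every $P$, every $m$ and every $D\ge1$,

$$
h(m)\ \le\ \mathcal R_m\ \le\ 8N\sqrt{h(D)}+18\sqrt{\frac{N^3D\ln q}{m}} .
$$

*Proof.* The lower bound is Lemma 2. For the upper bound it suffices to show

$$
\mathcal R_m\le3\alpha+\sqrt{8D\nu/m}, \tag{4}
$$

because $3\sqrt7\le8$ and $6N+\sqrt8\le9N$. We may assume $\alpha\le1$. Write $\psi=\psi_N$ and $\varphi=\varphi_N$. Pointwise,

$$
|\langle\psi,M\psi\rangle-\langle\varphi,M\varphi\rangle|\le2\|\psi-\varphi\|+\|\psi-\varphi\|^2 .
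$$

By Lemma 4, replacing $f=\langle\psi,M\psi\rangle$ by $\langle\varphi,M\varphi\rangle$ changes the Rademacher complexity by at most $2\alpha+\alpha^2\le3\alpha$.

Put $Y_i=B_N(x_i)^\dagger B_N(x_i)$ and $A=\sum_i\sigma_iY_i$, and fix $\theta>0$. Since $Y_i^2\preceq DY_i$, Lemma 17(b) gives a random number $\zeta$ with $\mathbb E\zeta\le\nu$ such that

$$
\pm A\preceq A':=\frac{\theta D}{2}\sum_iY_i+\frac\zeta\theta I .
$$

For $\|M\|\le1$ we have $M\otimes A=\frac{I+M}2\otimes A+\frac{I-M}2\otimes(-A)\preceq I\otimes A'$. Evaluating this on $\Psi_N$ yields

$$
\frac1m\sum_i\sigma_i\langle\varphi(x_i),M\varphi(x_i)\rangle\le\frac{\theta D}2\|\varphi\|_S^2+\frac{\zeta}{\theta m}
$$

for all circuits and observables. By Lemma 4, $\mathbb E\sup\|\varphi\|_S^2\le(1+\alpha)^2\le4$. The expected supremum of the left side is therefore at most $2\theta D+\nu/(\theta m)$. Optimizing $\theta$ proves (4). ∎

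**Corollary 6 (Necessary and sufficient sample sizes).** For $\varepsilon>0$, let $D_\varepsilon=\min\{D\ge1:h(D)\le\varepsilon\}$. Then $\mathcal R_m\le\varepsilon$ requires $m\ge D_\varepsilon$, and it holds whenever

$$
m\ge1296\,\varepsilon^{-2}N^3(\ln q)\,D_{(\varepsilon/16N)^2}.
$$

*Proof.* The function $h$ is $1$-Lipschitz and nonincreasing. It tends to zero because $\rho(x)\preceq\|J_x\|^2\bar\rho$ for every circuit. So $D_\varepsilon$ exists, and both claims follow from Theorem 5. ∎

**Remark 7.** A polynomial overhead in $N$ is unavoidable. Let $x$ be uniform on $\{1,\dots,q\}$ with $q=N^{10}$, and let every gate be $I-2|x\rangle\langle x|$. The hybrid argument [26] bounds the variance of the output vector by $4N^2/q$, which gives $h(2)\le8N^2/q$. Yet Grover search restricted to the sample identifies a training point with constant probability for all $m\le N^2$.

### 5.2 Generalization bounds via identification

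For unitary encodings, the first inequality of Lemma 2 has a dimension-free converse. Its proof tracks resolvents under rank-one updates, in the spirit of the barrier method [20, 21]. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb C^m$.

**Lemma 8 (Diagonal correction of random signs).** Let $Z\succ0$ be an $m\times m$ matrix with $(Z^{-1})_{ii}\le1$ for all $i$, and let $\lambda>0$. There are real functions $y_i(\sigma)$ such that, for all $\sigma$ and both signs,

$$
\lambda Z+\operatorname{diag}(y)\mp\operatorname{diag}(\sigma)\succ0,\qquad\text{and}\qquad \mathbb Ey_i\le\tfrac12\big(\sqrt{\lambda^2+4}-\lambda\big).
$$

*Proof.* Set $X_0^\pm=\lambda Z$ and $X_i^\pm=X_{i-1}^\pm+(y_i\mp\sigma_i)e_ie_i^\dagger$. We choose $y_i$ as a function of $\sigma_1,\dots,\sigma_i$ so that both matrices stay positive definite and their inverses are supermartingales.

For $g>0$, let $\beta(g)$ be the positive root of $\beta(\beta+1/g)=1$. This function is increasing and concave, since its inverse $\beta/(1-\beta^2)$ is increasing and convex on $(0,1)$. At step $i$, define

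$$
g_\pm=\big((X_{i-1}^\pm)^{-1}\big)_{ii},\qquad \beta=\beta\Big(\frac{g_++g_-}2\Big),\qquad b_\pm=\sqrt{\beta(\beta+1/g_\pm)} .
$$

For fixed $\beta$, the function $g\mapsto\sqrt{\beta+1/g}$ is log-convex, hence convex. Therefore $b_++b_-\ge2$. Set

$$
a=\frac{b_--b_+}{b_++b_-},\qquad y_i=\beta+a\sigma_i .
$$

The increments are $y_i\mp\sigma_i=\beta\mp k_\pm\sigma_i$, where $k_\pm=1\mp a=2b_\pm/(b_++b_-)\in(0,b_\pm]$.

Fix one of the two signs and drop it from the notation. Let $u=1/g$, and let $w$ be the increment. Since $k^2\le\beta(\beta+u)<(\beta+u)^2$, we have $u+w>0$. Hence $X_i\succ0$. By the Sherman–Morrison formula,

$$
X_i^{-1}=X_{i-1}^{-1}-u\Big(1-\frac u{u+w}\Big)X_{i-1}^{-1}e_ie_i^\dagger X_{i-1}^{-1}.
$$

Moreover,

$$
\mathbb E_{\sigma_i}\frac u{u+w}=\frac{u(u+\beta)}{(u+\beta)^2-k^2}\le1 .
$$

Thus $\mathbb E_{\sigma_i}X_i^{-1}\preceq X_{i-1}^{-1}$, and so $\mathbb Eg_\pm\le1/\lambda$ at every step. Jensen's inequality gives $\mathbb Ey_i=\mathbb E\beta\le\beta(1/\lambda)$, which is the stated bound. ∎

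**Theorem 9 (Overfitting implies identification).** Suppose that all encoding gates are unitary. For every data set $S$ with $p=p(S)\le1/2$,

$$
p\ \le\ \hat{\mathcal R}_S\ \le\ 2\sqrt{p(1-p)} .
$$

*Proof.* By Lemma 2, only the upper bound remains, and we may assume $p<p'<1/2$. No environment is needed here. Let $A$ be the matrix whose columns are the output vectors $\psi(x_i)$, and let $G=A^\dagger A$. These Gram matrices have unit diagonal, and they form a convex set by direct sums.

Semidefinite programming duality, with a strictly feasible minimization, gives

$$
\inf_{Z:\ Z\succeq e_ie_i^\dagger\ \forall i}\operatorname{Tr}GZ=\max_{Q_i\succeq0,\ \sum_iQ_i=G}\ \sum_i(Q_i)_{ii}=\max_{\text{POVMs}}\sum_i\big(G^{1/2}\Pi_iG^{1/2}\big)_{ii}.
$$

The columns of $G^{1/2}$ are isometric to those of $A$, so the right side is at most $mp$. It is continuous in $G$, so this also holds on the compact closure of the set of Gram matrices. By Lemma 20, there is a single $Z$ with $Z\succeq e_ie_i^\dagger$ for all $i$ and $\operatorname{Tr}GZ\le mp'$ for all circuits. In particular, $Z\succeq I/m$ and $(Z^{-1})_{ii}\le1$.

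Take $y$ from Lemma 8. For any circuit and observable, the matrices $Q_\pm=A^\dagger(I\pm M)A/2$ are positive semidefinite and sum to $G$. Therefore

$$
\sum_i\sigma_if(x_i)=\operatorname{Tr}\big[\operatorname{diag}(\sigma)(Q_+-Q_-)\big]\le\operatorname{Tr}\big[(\lambda Z+\operatorname{diag}(y))G\big]\le\lambda mp'+\sum_iy_i .
$$

Hence $\hat{\mathcal R}_S\le\lambda p'+\frac12(\sqrt{\lambda^2+4}-\lambda)$. For $\lambda=(1-2p')/\sqrt{p'(1-p')}$, this equals $2\sqrt{p'(1-p')}$. Let $p'\downarrow p$. ∎

**Remark 10 (Optimality).** The upper curve is attained in the limit by angle encoding. Take $m$ features with one gate $e^{-ix^{(j)}Z/2}$ each, where $X,Y,Z$ now denote Pauli matrices. Let $x_i=\theta e_i$ with $0<\theta<\pi/2$. Send $|+\rangle$ through all gates, conjugate gate $j$ by $X$ when $\sigma_j=-1$, and measure $Y$. This shows $\hat{\mathcal R}_S\ge\sin\theta$. On the other hand, every circuit has $\psi(x_i)=\cos(\theta/2)\psi(0)+\sin(\theta/2)v_i$ with unit vectors $v_i$. Minkowski's inequality gives $\sqrt p\le m^{-1/2}+\sin(\theta/2)$. So both $\hat{\mathcal R}_S$ and $2\sqrt{p(1-p)}$ tend to $\sin\theta$.

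The theorem fails for general channels. A gate that measures a string $s\in\{\pm1\}^m$ and returns $s_i$ on input $x_i$ has $\hat{\mathcal R}_S=1$ and $p\le2/m$.

## 6 The capacity of an encoding strategy

We now answer question (b). Fix a distribution $\mu$ for one feature and a strategy $(\mathcal S_1,\dots,\mathcal S_r)$ on $\mathbb C^q$ for that feature. Let $P=\mu^{\otimes d}$. A *$d$-feature strategy* consists of the $N=rd$ gates $\mathcal S_k(x^{(j)})$, interleaved in any way that preserves the order of the gates of each feature. Constants in this section may depend on $\mu$, on $\mathcal S_1,\dots,\mathcal S_r$ and on the chosen rates, but not on $d$ or the interleaving.

**Definition 11 (Encoding capacity).** With $H$ the von Neumann entropy in nats,

$$
C=\sup_{\text{single-feature circuits}}\Big[H(\bar\rho)-\mathbb E_{x\sim\mu}H(\rho(x))\Big].
$$

We write $\mathcal K,\mathcal E,\mathcal V,\mathcal G,c,J_x$ for the single-feature objects of Section 3 at time $r$. After reordering tensor factors, a $d$-feature circuit has $\Psi=Tc^{\otimes d}\in\mathcal H\otimes\mathcal V^{\otimes d}$ and $\psi(x)=\bigotimes_jJ_{x^{(j)}}\Psi$.

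By Theorem 5, it suffices to locate the drop of $h$. Our first tool is the known product rule for quantum strategies [22, 23], in the following form.

**Lemma 12 (Product rule).** Let $Z\succeq0$ act on $\mathcal V$, with $\operatorname{Tr}GZ\le\lambda$ for all $G\in\mathcal G$. Then every $d$-feature circuit satisfies $\langle\Psi,Z^{\otimes d}\Psi\rangle\le\lambda^d$.

*Proof.* Put $O=\operatorname{Tr}_{\mathcal V}[Z^{1/2}cc^\dagger Z^{1/2}]\succeq0$. Every single-feature circuit has $\operatorname{Tr}TOT^\dagger=\operatorname{Tr}GZ\le\lambda$. By Lemma 18, $O\preceq\lambda Q$, where $Q$ is the Choi operator of an $r$-round process with memory. For a $d$-feature circuit, it follows that

$$
\langle\Psi,Z^{\otimes d}\Psi\rangle=\operatorname{Tr}TO^{\otimes d}T^\dagger\le\lambda^d\operatorname{Tr}TQ^{\otimes d}T^\dagger .
$$

The operator $TQ^{\otimes d}T^\dagger$ is the output state when the gates of each feature are replaced by an independent copy of that process. Its trace is one. ∎

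Next, we bound the Holevo information by a linear functional of $G$.

**Lemma 13 (Reference state).** For every $C'>C$ there is a density operator $\tau\succ0$ on $\mathcal V$ such that each $\tau_x=J_x\tau J_x^\dagger$ has unit trace and

$$
\Gamma=-\ln\tau+\mathbb E_x\big[J_x^\dagger(\ln\tau_x)J_x\big]
$$

satisfies $\operatorname{Tr}G\Gamma\le C'$ for all $G\in\mathcal G$.

*Proof.* For an operator $G$ on $\mathcal V$, write $G_x=J_xGJ_x^\dagger$. If $G$ comes from a circuit, then $G_x$ is the state of the environment on input $x$. Both $\Psi$ and $\psi(x)$ are pure, so the Holevo information of the circuit is

$$
\chi(G)=H(G)-\mathbb E_xH(G_x).
$$

By continuity, $\chi\le C$ and $\operatorname{Tr}G_x=1$ on the compact convex set $\overline{\mathcal G}$.

Let $G^0$ come from the circuit that sends half of a fresh maximally entangled pair through each gate. Its map $T$ is proportional to an isometry, so $G^0\succ0$ on $\mathcal V$. For $0<\eta<1$, let $\tau$ maximize $\chi$ over $(1-\eta)\overline{\mathcal G}+\eta G^0$. Then $\tau\succ0$, and the support of $\tau_x$ is the range of $J_x$. The positive operator $-\mathbb E[J_x^\dagger(\ln\tau_x)J_x]$ is finite, since its trace against $\tau$ is at most $\ln\dim\mathcal E$.

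Fix $G\in\mathcal G$ and put $\Delta=(1-\eta)G+\eta G^0-\tau$. Choose $b$ with $\pm\Delta\preceq b\tau$. For $|u|\le1/(2b)$ we have $\pm\Delta_x\preceq2b(\tau_x+u\Delta_x)$. So the derivative of $H(\tau_x+u\Delta_x)$, which is $-\operatorname{Tr}\Delta_x\ln(\tau_x+u\Delta_x)$, has modulus at most $2b\ln\dim\mathcal E$. We may therefore differentiate under the expectation. Optimality of $\tau$ gives $\operatorname{Tr}\Delta\Gamma\le0$, that is,

$$
(1-\eta)\operatorname{Tr}G\Gamma+\eta\operatorname{Tr}G^0\Gamma\le\operatorname{Tr}\tau\Gamma=\chi(\tau)\le C .
$$

Now $-\ln\tau\succeq0$ and $\tau_x\succeq\eta G^0_x$. Operator monotonicity of the logarithm gives $\operatorname{Tr}G^0\Gamma\ge\ln(\eta/\dim\mathcal E)$. Hence

$$
\operatorname{Tr}G\Gamma\le\frac{C+\eta\ln(\dim\mathcal E/\eta)}{1-\eta},
$$

which is at most $C'$ for small $\eta$. ∎

The next lemma replaces the typical-subspace theorem. It uses an analytic family of operators of the kind familiar from complex interpolation.

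**Lemma 14 (The tail above capacity).** For every $\kappa>C$ there is $c_0>0$ such that, for all large $d$, every $d$-feature strategy satisfies $h(e^{d\kappa})\le e^{-c_0d}$.

*Proof.* Choose $C<C'<\kappa'<\kappa$ and $0<\beta<\kappa-\kappa'$. Take $\tau$ and $\Gamma$ from Lemma 13, and define

$$
F_x(s)=\tau_x^{\,s}J_x\tau^{-s},\qquad s\in\mathbb C .
$$

For each $x$, this function is entire and bounded on vertical strips, and $F_x(0)=J_x$. If $\operatorname{Re}s=-1/2$, then $F_x(s)F_x(s)^\dagger=\tau_x^{\,s}\tau_x\tau_x^{\,\bar s}$ is a projector. Thus

$$
\|F_x(s)\|\le1\qquad(\operatorname{Re}s=-1/2). \tag{5}
$$

*Step 1: a bound to the right of the imaginary axis.* Let $Z(s)=\mathbb E_xF_x(s)^\dagger F_x(s)$ and $s=a+iy$ with $0\le a\le1$. Then

$$
Z(s)=\tau^{iy}Z(a)\tau^{-iy},\qquad Z(a)=\tau^{-a}\,\mathbb E\big[J_x^\dagger\tau_x^{2a}J_x\big]\,\tau^{-a}.
$$

For $0<\lambda\le1$ we have $0\le\lambda^{2a}-1-2a\ln\lambda\le2a^2\ln^2\lambda$. The operator $\mathbb E[J_x^\dagger(\ln\tau_x)^2J_x]$ is finite, since its trace against $\tau\succ0$ is at most $\dim\mathcal E$. Consequently $Z(a)=I+2a\Gamma+O(a^2)$. Also, $\|\tau^{iy}\Gamma\tau^{-iy}-\Gamma\|\le|y|\,\|[\ln\tau,\Gamma]\|$. So there is a constant $b$ such that, for all such $s$ and all $G\in\mathcal G$,

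$$
\operatorname{Tr}GZ(s)\le1+2aC'+2ba(a+|y|).
$$

Given a $d$-feature circuit, put $\psi^s(x)=\bigotimes_jF_{x^{(j)}}(s)\Psi$. Independence of the features gives $\mathbb E\|\psi^s(x)\|^2=\langle\Psi,Z(s)^{\otimes d}\Psi\rangle$. By Lemma 12,

$$
\|\psi^s\|_{L^2(P)}\le\exp\big(d\,[aC'+ba(a+|y|)]\big). \tag{6}
$$

*Step 2: splitting the state.* Let $w(s)=e^{d(\beta s^2-\kappa's)}/(2\pi is)$, which has Gaussian decay in vertical strips. For $0<a\le1$, the residue theorem gives $\psi(x)=\xi(x)+B(x)\Psi$, where

$$
\xi(x)=\int_{\operatorname{Re}s=a}w(s)\psi^s(x)\,ds,\qquad B(x)=-\int_{\operatorname{Re}s=-1/2}w(s)\bigotimes_jF_{x^{(j)}}(s)\,ds .
$$

Both lines are oriented upwards. By (5),

$$
\|B(x)\|\le\frac1\pi e^{d(\kappa'/2+\beta/4)}\int_{\mathbb R}e^{-d\beta y^2}dy .
$$

Hence $2\|B(x)\|^2\le e^{d\kappa}$ for large $d$. By (6), Minkowski's inequality and the estimate $ba|y|\le\beta y^2/2+b^2a^2/(2\beta)$,

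$$
\|\xi\|_{L^2(P)}\le\frac1{2\pi a}\exp\Big(-da\Big[\kappa'-C'-a\Big(\beta+b+\frac{b^2}{2\beta}\Big)\Big]\Big)\int_{\mathbb R}e^{-d\beta y^2/2}dy .
$$

Fix $a$ so small that the square bracket is at least $(\kappa'-C')/2$. Then $2\|\xi\|_{L^2(P)}^2\le e^{-c_0d}$ for large $d$, with $c_0=a(\kappa'-C')$.

*Step 3: tracing out the environment.* The marginal of $B(x)\Psi$ on $\mathcal H$ is at most $\|B(x)\|^2\bar\rho$. Using $(u+v)(u+v)^\dagger\preceq2uu^\dagger+2vv^\dagger$, we obtain

$$
\rho(x)\preceq e^{d\kappa}\bar\rho+2\operatorname{Tr}_{\mathcal E^{\otimes d}}\xi(x)\xi(x)^\dagger .
$$

So $\mathbb E\operatorname{Tr}(\rho(x)-e^{d\kappa}\bar\rho)_+\le e^{-c_0d}$. None of the constants depends on the circuit. ∎

We can now prove the main result.

**Theorem 15 (Capacity theorem).** Fix $\mu$ and $r$ finite-dimensional encoding channels, with capacity $C$. Let $P=\mu^{\otimes d}$. The following statements hold uniformly over all $d$-feature strategies.

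(a) For every $\kappa>C$ there is $c_1>0$ such that $\mathcal R_m\le e^{-c_1d}$ for all large $d$ and all $m\ge e^{d\kappa}$.

(b) For every $0\le\kappa<C$, we have $\mathcal R_m\to1$ as $d\to\infty$, uniformly over $m\le e^{d\kappa}$.

*Proof.* (a) Apply Theorem 5 with $N=rd$ and $D=e^{d(C+\kappa)/2}$. Lemma 14 gives

$$
\mathcal R_m\le8rd\,e^{-c_0d/2}+18\sqrt{(rd)^3\ln q}\;e^{-d(\kappa-C)/4}.
$$

(b) We use the standard typicality argument [14]. Choose a single-feature circuit with output $\omega(x)$, and $\eta>0$, such that $H_1=H(\bar\omega)$ and $H_2=\mathbb EH(\omega(x))$ satisfy $H_1-H_2>\kappa+2\eta$. Run it on a separate register for each feature, which is possible for any interleaving. The output is $\rho(x)=\bigotimes_j\omega(x^{(j)})$.

Let $\Pi$ project onto the eigenvalues of $\bar\rho$ that are at most $e^{-d(H_1-\eta)}$. Let $\Pi_x$ project onto the eigenvalues of $\rho(x)$ that are at least $e^{-d(H_2+\eta)}$. By the law of large numbers, $\mathbb E\operatorname{Tr}\Pi\rho(x)$ and $\mathbb E\operatorname{Tr}\Pi_x\rho(x)$ tend to one. In Frobenius norm,

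$$
\|(I-\Pi_x\Pi)\rho(x)^{1/2}\|_2\le\|(I-\Pi_x)\rho(x)^{1/2}\|_2+\|(I-\Pi)\rho(x)^{1/2}\|_2 .
$$

Hence $\mathbb E\operatorname{Tr}[\Pi\Pi_x\Pi\rho(x)]\to1$. Also,

$$
\operatorname{Tr}[\Pi\Pi_x\Pi\bar\rho]\le e^{-d(H_1-\eta)}\operatorname{Tr}\Pi_x\le e^{-d(H_1-H_2-2\eta)} .
$$

Testing with $\Pi\Pi_x\Pi$ shows that $h(e^{d\kappa})\to1$. Finally, $\mathcal R_m\ge h(m)\ge h(e^{d\kappa})$. ∎

**Corollary 16 (Generalization threshold for PQCs).** Assume the setting of Theorem 15.

(a) Let $\kappa>C$, let $d$ be large and let $m\ge e^{d\kappa}$. For any label distribution and any $L$-Lipschitz loss with values in $[0,1]$, with probability at least $1-\delta$, every $f\in\mathcal F_{\mathcal D}$ satisfies

$$
R(f)-\hat R_S(f)\le2Le^{-c_1d}+\sqrt{\ln(1/\delta)/(2m)} .
$$

(b) Let $0\le\kappa<C$ and $m\le e^{d\kappa}$. For random labels and the loss in (2), with probability tending to one, some $f\in\mathcal F_{\mathcal D}$ has $\hat R_S(f)=o(1)$ and $R(f)=1/2$.

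*Proof.* Combine Theorem 15 with (1), and with (2) and Markov's inequality. ∎

### 6.1 Comparison of encoding strategies by their capacity

**Angle encoding with dephasing.** Let $r=1$. Apply $e^{-ixZ/2}$ and then multiply the off-diagonal entries by $v\in[0,1]$. With $\gamma=|\mathbb Ee^{ix}|$ and the binary entropy $H_{\mathrm b}$,

$$
C=H_{\mathrm b}\Big(\frac{1-v\gamma}2\Big)-H_{\mathrm b}\Big(\frac{1-v}2\Big). \tag{7}
$$

To see this, write the input of the gate as $\sqrt a\,|0\rangle|u_0\rangle+\sqrt{1-a}\,|1\rangle|u_1\rangle$. The output stays in the span of these two orthogonal vectors. So the Holevo information is a function $\chi(a)$, and $\chi(a)=\chi(1-a)$. The equally weighted direct sum of the circuits for $a$ and $1-a$ has parameter $1/2$. Measuring which summand occurs cannot increase the Holevo information, so $\chi(1/2)\ge\chi(a)$. At $a=1/2$, the eigenvalues of $\bar\rho$ are $(1\pm v\gamma)/2$ and those of $\rho(x)$ are $(1\pm v)/2$. This proves (7).

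The table compares the resulting sample-size exponents, in nats per feature. The bound of Ref. [11] is evaluated for the input $|+\rangle^{\otimes d}$ and covers only that fixed feature map.

| Feature distribution | $v$ | Frequency count [1] | Fixed feature map [11] | Exact exponent $C$ |
|---|---|---|---|---|
| Uniform on $[0,2\pi)$ | 1 | 1.099 | 0.693 | 0.693 |
| Uniform on $[0,2\pi)$ | 0.9 | 1.099 | 0.593 | 0.495 |
| Gaussian, standard deviation 0.3 | 1 | 1.099 | 0.257 | 0.106 |
| Gaussian, standard deviation 0.3 | 0.9 | 1.099 | 0.170 | 0.055 |

**Repeated Pauli encodings.** Take $r$ noiseless rotations $e^{-ixZ/2}$ and a uniform feature. The outputs of a single-feature circuit span at most $r+1$ dimensions. An equal superposition of one basis state of each Hamming weight makes $\bar\rho$ maximally mixed on such a space. Hence $C=\ln(r+1)$, whereas the frequency exponent is $\ln(2r+1)$.

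**Dependent features.** Independence cannot be dropped from Theorem 15. Use noiseless angle encoding, with features uniform on $\{\pm\pi/(2k)\}$. By (7), $C=O(k^{-2}\ln k)$. Now make the features constant on independent blocks of length $k$. A qubit sent through the gates of one block reads its sign perfectly. By Lemma 2, overfitting persists for $m=o(2^{d/k})$, although the marginals are unchanged. Theorem 5 still applies to such data.

## 7 Discussion

The capacity is a candidate penalty for structural risk minimization over encodings. It responds to the scale of the data, the number of uploads and the noise, and it is defined by an optimization over one feature only. By Corollary 16(b), no uniform bound that uses only the encoding and an i.i.d. feature distribution can have a smaller exponent. Since Theorem 15 is asymptotic, guarantees at a given finite $d$ should be taken from Theorem 5 or Theorem 9.

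Our upper bounds apply to every architecture with the given encoding. The lower bounds concern the full class $\mathcal F_{\mathcal D}$, and the measurement they use may need exponentially many gates. A small circuit can therefore generalize well below the threshold, and our bounds can be combined with those of Section 4.1 by a union bound. Likewise, the threshold concerns uniform generalization. It does not exclude that a particular regularized learner succeeds with fewer examples.

We have not determined the width of the transition window, or the optimal power of $N$ in Theorem 5. It is also open whether weakly dependent features, such as Markov chains, admit a capacity formula.

## 8 Conclusion

For i.i.d. features with a fixed finite-dimensional encoding per feature, the sample size at which all PQCs generalize uniformly has an exact exponent: the maximal Holevo information of one encoded feature. This holds with noise, with re-uploading and with arbitrary trainable gates. For general distributions, the information tail gives necessary and sufficient sample sizes, up to polynomial factors and a polynomial change of accuracy. For unitary encodings, the ability to fit random labels on a data set and the ability to identify its points bound each other, with an optimal upper curve.

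## Appendix A: Auxiliary results

**Lemma 17 (Matrix concentration, from Ref. [24]).** Let all matrices be Hermitian of size $n$.

(a) If $X_1,\dots,X_m$ are i.i.d. with $0\preceq X_i\preceq bI$, then

$$
\mathbb E\,\lambda_{\max}\Big(\sum_iX_i-(e-1)m\,\mathbb EX_1\Big)\le b\ln n .
$$

(b) If $Y_1,\dots,Y_m$ are fixed and $\theta>0$, then

$$
\mathbb E_\sigma\max_\pm\lambda_{\max}\Big(\pm\theta\sum_i\sigma_iY_i-\frac{\theta^2}2\sum_iY_i^2\Big)\le\ln(2n).
$$

*Proof.* Lieb's concavity theorem gives $\mathbb E\operatorname{Tr}e^{A+U}\le\operatorname{Tr}e^{A+\ln\mathbb Ee^U}$ for fixed $A$ [24, Corollary 3.3]. Iterating, $\mathbb E\operatorname{Tr}\exp\sum_i(U_i-\ln\mathbb Ee^{U_i})\le n$ for independent $U_i$. Now use $\ln\mathbb Ee^{X_i/b}\preceq(e-1)\mathbb EX_i/b$ and $\ln\mathbb Ee^{\theta\sigma_iY_i}\preceq\theta^2Y_i^2/2$. Monotonicity of the trace exponential and Jensen's inequality give both claims. ∎

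**Lemma 18 (Duality for quantum strategies [22, Theorem 9]).** Let $O\succeq0$ act on $\mathcal K_r$, and suppose that $\operatorname{Tr}T_rOT_r^\dagger\le\lambda$ for every circuit with $r$ encoding slots. Then $O\preceq\lambda Q$, where $Q$ is the Choi operator of a sequence of $r$ channels, each with input and output $\mathbb C^q$, that share an internal memory.

Ref. [22] states this for an outcome operator of a measuring strategy, in which case $\operatorname{Tr}T_rOT_r^\dagger$ is the probability of that outcome. Every $O\succeq0$ is a multiple of such an operator, because $q^{-r}I$ represents a strategy.

**Lemma 19 (Pretty good measurement [15, Section 2, Fact (vii)]).** For $A,B\succeq0$,

$$
\operatorname{Tr}\big[A(A+B)^{-1/2}A(A+B)^{-1/2}\big]\ge\operatorname{Tr}(A-B)_+ .
$$

**Lemma 20 (Minimax theorem [25]).** Let $U$ and $V$ be convex subsets of topological vector spaces, at least one of them compact. Let $g:U\times V\to\mathbb R$ be convex and lower semicontinuous in its first argument, and concave and upper semicontinuous in its second. Then $\inf_U\sup_Vg=\sup_V\inf_Ug$. If $U$ is compact, the infimum on the left is attained.
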